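# Limits of Low-Rank Panel Estimation under Nonconvex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the guarantees for nuclear-norm regularization (NNR) in panels with interactive fixed effects can be improved when the loss is nonconvex and only Lipschitz. We consider $N\asymp T\asymp n$, independent observations, a fixed number $r$ of factors, and a population risk with quadratic growth. For the capped absolute loss, no estimator of the common parameter improves on the NNR rate $n^{-1/2}$ in the worst case, even with strong factors. For the same loss and $r\ge 9$, we construct panels with strong factors whose common parameters differ by $n^{-\gamma}$ and which no low-degree statistic separates. Here $\gamma$ is any number above a threshold that is less than $1/2$ and at most $2/\sqrt r$. Conversely, for every Lipschitz loss, a lifted convex program attains the rate $n^{-1/(10\sqrt r)}$, up to a logarithm, in polynomial time. The low-degree exponent therefore has exact order $r^{-1/2}$. When $r$ grows, we also prove hardness for all polynomial-time estimators under a learning-with-errors assumption.

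## 1 Introduction

Interactive fixed effects let unobserved common shocks affect each unit of a panel differently. Estimating them requires a search over matrices of low rank. Nuclear-norm regularization (NNR) is attractive because, for a convex loss, it turns this search into a convex program at almost no statistical cost.

Yao (2025) extends NNR to nonconvex losses. With $n=N\vee T$ and a fixed number $r$ of factors, Theorem 1 of that paper gives the rate $n^{-1/2}$, up to logarithms, for the common parameter and the fixed effects. The loss need only be Lipschitz. For likelihoods with four derivatives, a second step improves the rate for the common parameter to $(NT)^{-1/2}$.

Two questions remain. One is whether some second step improves the rate in the full generality of the first. The other is whether the first-step rate can be reached by a tractable method. As Zeleneev and Zhang (2025) point out, the penalty convexifies the rank constraint but leaves the loss nonconvex.

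We make three contributions, all for independent observations and a population risk with quadratic growth. Our lower bounds use a single loss, the capped absolute deviation $\min\{|Y-X\theta-\lambda'f|,1\}$.

First, we show that $n^{-1/2}$ is the exact minimax rate for the common parameter, with any fixed number of strong factors. No second step can improve it without further assumptions.

Second, we show that for $r\ge9$ this rate is beyond the reach of low-degree statistics, a standard proxy for efficient algorithms. Such statistics cannot separate slopes that differ by $n^{-\gamma}$ once
$$\gamma>\alpha_r:=\min_{h\in\mathbb N,\ h\ge1}\Big\{\frac1{2h+2}+\frac{2h}{r}\Big\}. \tag{1.1}$$
For $r\ge9$, taking $h=1$ gives $\alpha_r<1/2$, and taking $h+1=\lceil\sqrt r/2\rceil$ gives $\alpha_r\le2/\sqrt r$. The number of factors, which affects only the constant in the statistical rate, thus enters the exponent. This happens although the rank is fixed, every factor is strong, and every cell is observed.

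Third, we show that the order $r^{-1/2}$ is sharp. We replace each fixed effect by a probability distribution and penalize its trigonometric moments in the dual of a graph norm. For every Lipschitz loss, the resulting estimator runs in polynomial time and has a rate exponent of at least $1/(10\sqrt r)$.

Our results touch three literatures. The first studies interactive fixed effects, starting from Bai (2009) and, for nonlinear models, Chen, Fernández-Val and Weidner (2021). NNR with convex losses is analyzed by Moon and Weidner (2018), Alquier, Cottet and Lecué (2019), Feng (2019), and Zeleneev and Zhang (2025). Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) study limits caused by weak factors in the linear model, where the rate $(NT)^{-1/2}$ remains attainable when $N\asymp T$. Our obstructions come from the loss and persist with strong factors.

The second concerns gaps between statistical and computational limits. We use the notion of degree introduced by Hopkins (2018) and developed by Kunisky (2024). The closest result we know is that of Luo and Gao (2023) on graphon estimation, where the gap arises from a growing number of blocks. We borrow three ideas. One is the second-moment argument for synchronization models (Perry et al., 2016). Another is that a noisy codeword is hard to detect when the code has no short parity checks (Alekhnovich, 2003). The last is the use of periodic signals to embed lattice problems (Song, Zadik and Bruna, 2021). The difficulty here is to hide such a signal at fixed rank while keeping quadratic growth of the population risk.

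The third supplies the tools for our estimator. Lifting a nonconvex problem to probability measures is standard (Lasserre, 2001). The graph norms are from Hatami (2010), and are called grid norms by Kelley, Lovett and Meka (2024). Our key estimate for them adapts the classical treatment of bilinear exponential sums, as in Bombieri and Iwaniec (1986).

Section 2 sets up the model and Section 3 defines the estimator. Section 4 states the results and Section 5 concludes. The Appendix contains the proofs.

**Notation.** We write $[m]=\{1,\dots,m\}$, $n=N\vee T$ and $\underline n=N\wedge T$. The operator $\operatorname{av}$ averages over the indicated indices, or over all entries of a matrix. The spectral, nuclear, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. Without subscripts, $\pi$ is the circle constant, and $\mathrm e(x)=\exp(2\pi\mathrm ix)$. The constants $c,C>0$ may change from line to line and do not depend on $N$, $T$ or the law of the data.

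## 2 Model

We observe $W_{it}=(Y_{it},X_{it})$ for $i\in[N]$ and $t\in[T]$. The common parameter $\theta$ lies in the closed unit ball $\Theta\subset\mathbb R^p$, with $p$ fixed. The matrix of effects $\Pi=(\pi_{it})$ has entries in $\Phi=[-2,2]$. For a known loss $\ell$ and a law $P$ of the data, put
$$\mathcal L_{NT}(\theta,\Pi)=\operatorname{av}_{i,t}\ell(W_{it};\theta,\pi_{it}),\qquad \bar{\mathcal L}_P(\theta,\Pi)=\mathbb E_P\,\mathcal L_{NT}(\theta,\Pi).$$
As in Yao (2025), the true value $(\theta_0,\Pi_0)$ minimizes $\bar{\mathcal L}_P$, and $\pi_{0,it}=\lambda_{0i}'f_{0t}$ with nonrandom $\lambda_{0i},f_{0t}\in\mathbb R^r$. Errors are measured by
$$d^2(\theta,\Pi)=\|\theta-\theta_0\|^2+\frac1{NT}\|\Pi-\Pi_0\|_F^2 .$$
Subtracting $\ell(W;0,0)$ from the loss changes neither the estimators nor the risk differences, and we do so whenever convenient.

**Example 1 (Capped Absolute Loss).** Let $p=1$, $|X_{it}|\le1$, and
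$$\ell(W;\theta,z)=\rho(Y-X\theta-z),\qquad \rho(u)=\min\{|u|,1\}.$$
This is least absolute deviations with the contribution of outliers capped. It is also mode regression (Lee, 1989) with a triangular kernel of fixed width.

## 3 Estimation

The estimator lifts the fixed effects, which makes the loss linear in them. It then applies a penalty that is small on matrices of low rank.

### 3.1 Lifting

Let $\Phi_n\subset\Phi$ be the grid of mesh $1/(NT)$, and let $\mu=(\mu_{it})$ be an array of probability distributions on $\Phi_n$. Define
$$\mathcal L_{NT}(\theta,\mu)=\operatorname{av}_{i,t}\int\ell(W_{it};\theta,z)\,\mu_{it}(dz),$$
and let $\bar{\mathcal L}_P(\theta,\mu)$ be its expectation. For $j\ge0$, put $\tau_j(z)=\cos(j\pi(z+2)/4)$. Let $A_j(\mu)$ be the $N\times T$ matrix with entries $\int\tau_j\,d\mu_{it}$.

### 3.2 Grid-Norm Regularization

For a real $N\times T$ matrix $Z$ and an integer $k\ge1$, define
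$$\|Z\|_{(k)}=\Big\{\operatorname{av}_{i_1,\dots,i_{2k}}\operatorname{av}_{t_1,\dots,t_{2k}}\prod_{a,b=1}^{2k}Z_{i_at_b}\Big\}^{1/(4k^2)},$$
where indices may repeat. This is a norm, because complete bipartite graphs with both sides even are norming (Hatami, 2010). Its dual is
$$\|A\|_{(k)}^*=\sup\big\{\operatorname{av}_{i,t}A_{it}Z_{it}:\|Z\|_{(k)}\le1\big\}.$$
Given an upper bound $r$ on the rank, set
$$k=\lceil\sqrt r/2\rceil,\qquad \beta_r=\frac{k}{2(4k^2+r)},\qquad J=\lceil\underline n^{2\beta_r}\rceil,\qquad \nu=33\,\underline n^{-1/(4k)}.$$
Since $\sqrt r/2\le k\le\sqrt r$, we have $\beta_r\ge1/(10\sqrt r)$.

Let $\Theta_J$ be a $1/J$-net of $\Theta$ with at most $CJ^p$ points. Let $(\hat\theta,\hat\mu)$ solve, up to an additive error $1/J$,
$$\min_{\theta\in\Theta_J}\ \min_\mu\ \mathcal L_{NT}(\theta,\mu)+\nu\operatorname{pen}(\mu),\qquad \operatorname{pen}(\mu)=\sum_{j=0}^J\frac{\|A_j(\mu)\|^*_{(k)}}{j+1}. \tag{3.1}$$
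Finally, set $\hat\pi_{it}=\int z\,\hat\mu_{it}(dz)$. The inner problem is convex for every loss. Appendix A shows that (3.1) can be solved with $n^{O(\sqrt r+p)}$ operations and evaluations of $\ell$.

## 4 Theoretical Results

**Assumption 1 (Sampling).** The $W_{it}$ are independent across $(i,t)$, and $N/T$ converges to a limit in $(0,\infty)$.

**Assumption 2 (Lipschitz Continuity).** For all arguments,
$$|\ell(W;\theta,z)-\ell(W;\theta',z')|\le\|\theta-\theta'\|+|z-z'|.$$

**Assumption 3 (Quadratic Growth).** The pair $(\theta_0,\Pi_0)$ lies in $\Theta\times\Phi^{N\times T}$, and $\operatorname{rank}\Pi_0\le r$. For a fixed $c_0\in(0,1/384]$ and all $(\theta,\Pi)\in\Theta\times\Phi^{N\times T}$,
$$\bar{\mathcal L}_P(\theta,\Pi)-\bar{\mathcal L}_P(\theta_0,\Pi_0)\ge c_0\,d^2(\theta,\Pi).$$

**Assumption 4 (Strong Factors).** We have $\Pi_0=\Lambda_0F_0'$ with $\|\Lambda_0\|_\infty,\|F_0\|_\infty\le2$. Both $\Lambda_0'\Lambda_0/N$ and $F_0'F_0/T$ lie within $(\log n)^{-1/2}$, in spectral norm, of $\Sigma=\operatorname{diag}(1,\dots,r)/\binom{r+1}2$.

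For a loss satisfying Assumption 2, let $\mathcal P_r$ be the set of laws satisfying Assumptions 1 and 3. Let $\mathcal P_r^{\rm s}$ be the subset that also satisfies Assumption 4.

Assumption 3 implies the identification and restricted strong convexity inequalities of Yao (2025) on the parameter space. It is stronger, since it is not confined to a cone. This strengthens our lower bounds, but it is a restriction in our upper bounds.

**Remark 1.** Yao (2025) also assumes stationarity in $t$ conditional on the effects. Read literally, this would make the population loss the same in every period and exclude time-varying factors. We read it as in the examples of that paper: the law of $Y_{it}$ given $X_{it}$ depends on $(i,t)$ only through $\pi_{0,it}$. The laws constructed for Theorems 1 and 2 have this property, with i.i.d. covariates. Under this reading they satisfy Assumptions 1–5 of that paper.

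### 4.1 Minimax Rate

**Theorem 1 (Minimax Rate).**

*(i) Under Assumption 2, a minimizer $(\check\theta,\check\Pi)$ of $\mathcal L_{NT}$ over $\Theta\times\Phi^{N\times T}$, subject to $\operatorname{rank}\Pi\le r$, satisfies $d(\check\theta,\check\Pi)=O_p(\sqrt{r/n})$ uniformly over $r\ge1$ and $P\in\mathcal P_r$.*

*(ii) For the loss of Example 1 and each fixed $r\ge1$, there is $c>0$ such that, for all large $n$,*
$$\inf_{\tilde\theta}\ \sup_{P\in\mathcal P_r^{\rm s}}P\big(|\tilde\theta-\theta_0|\ge c\,n^{-1/2}\big)\ge\frac14,$$
*where the infimum is over all estimators.*

Part (i) is a routine counterpart of Theorem 1 in Yao (2025), included so that both bounds refer to our class. Part (ii) shows that the first-step rate in that paper is optimal for $\theta$ alone, up to logarithms. In this generality the slow rate cannot be attributed to shrinkage bias, since every estimator shares it.

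### 4.2 Low-Degree Lower Bound

A statistic has *degree at most $D$* if it is a sum of square-integrable functions, each depending on at most $D$ of the $W_{it}$. The functions are otherwise arbitrary. For two laws of the panel, define
$$\operatorname{Adv}_D(P_1,P_0)=\sup_{S:\ \deg S\le D}\frac{|\mathbb E_{P_1}S-\mathbb E_{P_0}S|}{\sqrt{\operatorname{Var}_{P_0}S}} .$$
If this tends to zero, no statistic of degree $D$ moves by a nonvanishing fraction of its standard deviation. We then say that no such statistic *separates* the two laws.

**Theorem 2 (Low-Degree Lower Bound).** *Take the loss of Example 1. Fix $r\ge9$ and $\gamma>\alpha_r$, with $\alpha_r$ as in (1.1). For all large $n$ there are a law $P_0\in\mathcal P_r^{\rm s}$ with $\theta_0=0$, and a mixture $P_1$ of laws in $\mathcal P_r^{\rm s}$ with $\theta_0=n^{-\gamma}$, such that*
$$\operatorname{Adv}_D(P_1,P_0)\to0\qquad\text{for }D=\lfloor n^{\gamma-\alpha_r}\rfloor .$$

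For $\alpha_r<\gamma<1/2$, the estimator of Theorem 1(i) distinguishes the two laws with probability approaching one. Yet no statistic separates them at a degree growing as a power of $n$. For example, $\alpha_{100}=0.18$.

The form of (1.1) reflects the construction. The data depend on the true index only through a weak oscillation of frequency about $Q$. To difference out a unit's loading, a statistic must combine periods whose factors have a signed sum of size about $1/Q$ or less. In $r$ dimensions, all such sums with at most $2h+1$ terms can be avoided when $Q\approx n^{h/r}$. An informative statistic must then multiply at least $2h+2$ weak signals in each row and column that it uses, which hides signals of size $n^{-1/(2h+2)}$. Maintaining quadratic growth costs a further factor $Q^{-2}$. The two costs balance at $h\asymp\sqrt r$.

**Remark 2.** Theorem 2 is unconditional, but it concerns low-degree statistics. It is evidence, and not a proof, that every polynomial-time test fails at fixed $r$. The general conjecture linking the two has counterexamples (Mao, 2026).

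**Remark 3.** The error laws in Theorems 1 and 2 depend on $n$, and their densities are not uniformly bounded. The loss is not smooth. These results therefore do not conflict with the second-step theory of Yao (2025), and they make no claim about the random coefficients logit.

### 4.3 Polynomial-Time Rate of Convergence

**Theorem 3 (Upper Bounds).** *Fix $r\ge1$ and any loss satisfying Assumption 2.*

*(i) The estimator (3.1) satisfies*
$$\sup_{P\in\mathcal P_r}P\Big(d(\hat\theta,\hat\Pi)>C\,n^{-\beta_r}\sqrt{\log n}\Big)\to0 .$$

*(ii) For each $\gamma<\beta_r$ there is a constant $D$ with the following property. If $P_0\in\mathcal P_r$, and $P_1$ is a mixture of laws in $\mathcal P_r$ whose common parameters are at distance at least $n^{-\gamma}$ from that of $P_0$, then $\operatorname{Adv}_D(P_1,P_0)\to\infty$.*

Part (i) requires no smoothness, starting value or factor strength. Part (ii) places the same bound in the framework of Theorem 2. Let $\gamma_r^*$ be the supremum of those $\gamma$ for which $\operatorname{Adv}_{\lceil\log n\rceil}(P_1,P_0)\to\infty$ along every sequence of pairs as in part (ii). The two theorems give the following.

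**Corollary 1.** *For the loss of Example 1 and every $r\ge9$, we have $\gamma_r^*<1/2$ and*
$$\frac1{10\sqrt r}\le\gamma_r^*\le\frac2{\sqrt r}.$$

### 4.4 A Growing Number of Factors

For a convex loss, the running time of NNR is bounded by one polynomial for all $r$. The next result shows that, under a cryptographic assumption, no such algorithm has a comparable error bound in Example 1.

**Assumption 5 (Learning with Errors).** Let $s$ be uniform on $\{-1,1\}^r$. Consider independent pairs $(x,\ s'x+\epsilon\bmod1)$, with $x$ uniform on $[0,1)^r$ and $\epsilon\sim\mathcal N(0,10^{-2})$. No algorithm running in time polynomial in $r$ distinguishes these from uniform pairs with inverse-polynomial advantage.

See Gupte, Vafa and Vaikuntanathan (2022) for reductions from the usual discrete problem to continuous variants of this kind. Real numbers are understood to be given to polynomially many bits.

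**Proposition 1.** *Take the loss of Example 1, and suppose Assumption 5 holds. There is an absolute constant $c>0$ such that, for every fixed integer $m\ge1$ and $N=T=r^m$, no polynomial-time estimator satisfies*
$$\inf_{P\in\mathcal P_r}P\big(|\tilde\theta-\theta_0|<c\,r^{-4}\big)\ge\frac23\qquad\text{for all large }r .$$

In particular, no estimator whose running time is polynomial uniformly in $r$ has error $O_p(r^Cn^{-\gamma})$ over these classes, for any $C$ and $\gamma>0$. The statistical rate is $\sqrt{r/n}$ or better.

## 5 Conclusion

For nonconvex Lipschitz losses, the NNR rate for the common parameter cannot be improved in general, even with strong factors. For the capped absolute loss with nine or more factors, low-degree statistics cannot reach it. Their best exponent has order $r^{-1/2}$, and a convex program attains that order.

Three problems remain open. We have not determined the leading constant in Corollary 1, nor whether a gap exists for $r\le8$. It would also be valuable to derive hardness at fixed $r$ from a standard complexity assumption.

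# Appendix

## A Implementation of the Estimator

The grid norm can be written as
$$\|Z\|_{(k)}^{4k^2}=\operatorname{av}_{i_1,\dots,i_{2k}}\Big(\operatorname{av}_t\prod_{a=1}^{2k}Z_{i_at}\Big)^{2k}. \tag{A.1}$$
Every term is nonnegative. Keeping one term with $i_1=\dots=i_{2k}$ gives the first inequality below. Hölder's inequality in $t$ gives the second:
$$(NT)^{-\frac1{2k}}\|Z\|_\infty\le\|Z\|_{(k)}\le\big(\operatorname{av}|Z_{it}|^{2k}\big)^{\frac1{2k}}\le\|Z\|_\infty\wedge(NT)^{-\frac1{2k}}\|Z\|_F . \tag{A.2}$$

By (A.1), membership in the unit ball of $\|\cdot\|_{(k)}$ can be tested in $O(kN^{2k}T)$ operations. By (A.2), this ball lies between the cubes of radii $1$ and $\sqrt{NT}$.

The ellipsoid method minimizes a convex function, given by an evaluation oracle, over a convex body with a membership oracle and known inner and outer balls. It does so to any inverse-polynomial accuracy in oracle-polynomial time (Grötschel, Lovász and Schrijver, 1988, Section 4.3). One application evaluates the dual norms. A second, over the product of simplices containing $\mu$, solves the inner problem in (3.1). Repeating this for each $\theta\in\Theta_J$ gives the stated running time.

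## B Proofs of Theorems 1 and 2 and Proposition 1

### B.1 The Law of One Observation

The lower bounds rest on one construction. We make the population loss flat on an interval and add two cosines of adjacent frequencies. Their beat singles out one minimum, while the likelihood ratio depends on the location of that minimum only through high frequencies. For an integer $Q\ge1$, write $\mathcal Q=\{\pm Q,\pm(Q+1)\}$.

**Lemma B.1.** *There is an absolute constant $C_1\ge48$ with the following property. Let $w>0$ satisfy $\eta:=C_1wQ^2\le1/4$. There are laws $G$ and $G_\zeta$, $|\zeta|\le1/4$, of a pair $(X,V)$, with $X$ uniform on $\{-1,1\}$, such that:*

*(a) We have*
$$\frac{dG_\zeta}{dG}=1+\sum_{j\in\mathcal Q}\mathrm e(j\zeta)\phi_j,$$
*where the functions $\phi_j$ do not depend on $\zeta$, $\phi_{-j}=\overline{\phi_j}$, $\int\phi_j\,dG=0$ and $|\phi_j|\le\eta$.*

*(b) Put $z^*=0$ under $G$ and $z^*=w(x+\zeta)$ under $G_\zeta$. Whenever $|z-z^*|\le6$,*
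$$\mathbb E\big[\rho(V-z)-\rho(V-z^*)\mid X=x\big]\ge(z-z^*)^2/384 .$$

**Proof.** Note that $w\le1/192$.

*Step 1: a flat risk.* Let $I=[-2w,2w]$. Let $g_*$ be the equal mixture of the uniform densities on $I$, $I+1$, $I-1$ and $\{2w\le|v|\le3w\}$. Thus $g_*=1/(16w)$ on $I$. Put $m_*(z)=\int\rho(v-z)g_*(v)\,dv$.

We have $\rho(y-1)+\rho(y)+\rho(y+1)\ge2$, with equality for $|y|\le1$. For $s\in[2w,3w]$, the average $\{\rho(z-s)+\rho(z+s)\}/2$ equals $s$ when $|z|\le s$, and is at least $|z|\wedge\frac12$ otherwise. Hence $m_*$ is constant on $I$, and
$$m_*(z)-m_*(0)\ge\tfrac14\big\{(|z|\wedge\tfrac12)-3w\big\}_+ . \tag{B.1}$$

*Step 2: the densities.* Let $\psi_0(u)=(1-4u^2)_+^3$, so that $|\psi_0''|\le24$. Fix a piecewise polynomial $C^2$ function $\chi$ with values in $[0,1]$, equal to one on $[-\frac14,\frac14]$ and zero outside $[-\frac12,\frac12]$. Define
$$\psi_{x,\zeta}(u)=\psi_0(u)+\tfrac12\chi(u-x)\sum_{j\in\mathcal Q}\mathrm e\big(j(x+\zeta-u)\big).$$
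The supports of the two terms have disjoint interiors and lie in $[-\frac32,\frac32]$.

Given $X=x$, let $V$ have density $g_*(v)-\frac12\psi''(v/w)$, where $\psi=\psi_0$ under $G$ and $\psi=\psi_{x,\zeta}$ under $G_\zeta$. These functions integrate to one. The first is nonnegative because $12\le1/(16w)$. Their ratio has the form in (a), with
$$\phi_j(x,v)=-4w\,\frac{d^2}{du^2}\big[\chi(u-x)\,\mathrm e(j(x-u))\big]\Big|_{u=v/w}.$$
This function has mean zero under $G$ and is bounded by $C_1wQ^2$ for a suitable $C_1$. Since $4\eta\le1$, the second density is also nonnegative. This proves (a).

*Step 3: a unique peak.* Let $u^*=z^*/w$ and $y=u-u^*$. We claim that
$$\psi(u^*)-\psi(u)\ge\tfrac12(y^2\wedge1). \tag{B.2}$$
This is immediate for $\psi_0$. For $\psi=\psi_{x,\zeta}$ we have $\psi(u^*)=2$. If $|u-x|>\frac12$, then $\psi(u)\le1$. Otherwise $|y|\le\frac34$ and
$$\psi(u)=2\chi(u-x)\cos(\pi y)\cos\big((2Q+1)\pi y\big)\le2|\cos\pi y|\le2-\sin^2\pi y\le2-y^2/2 .$$

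*Step 4: quadratic growth.* Put $\Psi(v)=w^2\psi(v/w)$. As a distribution, $\rho''=2\delta_0-\delta_1-\delta_{-1}$. The conditional risk is therefore
$$m(z)=m_*(z)-\Psi(z)+\tfrac12\{\Psi(z+1)+\Psi(z-1)\}.$$
Note that $z^*\in I$ and $\Psi(z^*\pm1)=0$.

If $|z|\le6w$, then $\Psi(z\pm1)=0$ and $|z-z^*|\le8w$. So (B.1) and (B.2) give $m(z)-m(z^*)\ge(z-z^*)^2/128$.

If $|z|>6w$, then $\Psi(z)=0$ and at most one of $\Psi(z\pm1)$ is nonzero. Since $\Psi\ge-2w^2$ and $\Psi(z^*)\ge w^2$, we get $m(z)-m(z^*)\ge m_*(z)-m_*(0)$. For $|z|\le\frac12$, (B.1) bounds this below by $|z|/8\ge(z-z^*)^2/16$. For $|z|>\frac12$, it is at least $3/32=6^2/384$. ∎

### B.2 From One Observation to a Panel

Fix baseline vectors $\bar\lambda_i,\bar f_t\in\mathbb R^r$. Put $\bar\pi_{it}=\bar\lambda_i'\bar f_t$ and $Y_{it}=\bar\pi_{it}+V_{it}$. Under $P_0$, the pairs $(X_{it},V_{it})$ are i.i.d. with law $G$.

For vectors $a_i,b_t\in\mathbb R^r$, put $\lambda_i=\bar\lambda_i+wa_i$ and $f_t=\bar f_t+wb_t$. Then $\lambda_i'f_t=\bar\pi_{it}+w\zeta_{it}$, where
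$$\zeta_{it}=a_i'f_t+\bar\lambda_i'b_t=a_i'\bar f_t+\lambda_i'b_t . \tag{B.3}$$
Provided all $|\zeta_{it}|\le1/4$, let $P_{a,b}$ make the pairs independent with laws $G_{\zeta_{it}}$.

Apply Lemma B.1(b) with $z=X_{it}\theta+\pi_{it}-\bar\pi_{it}$, and use $\mathbb E(X\delta+\Delta)^2=\delta^2+\Delta^2$. As long as the true effects lie in $\Phi$, Assumption 3 follows. The true value is $(0,\bar\Pi)$ under $P_0$ and $(w,(\lambda_i'f_t))$ under $P_{a,b}$.

Let $\lambda_i^\circ$ and $f_t^\circ$ be standard basis vectors, assigned in the proportions given by the diagonal of $\Sigma$, up to rounding. In the next two proofs, all loadings and factors lie within $O(1/\log n)$ of these. Hence $P_0$ and every $P_{a,b}$ belong to $\mathcal P_r^{\rm s}$ for large $n$.

We write $P_1$ for the mixture of $P_{a,b}$ over a prior on $(a,b)$, and $L=dP_1/dP_0$.

### B.3 Proof of Theorem 1

**Part (i).** Write $\tilde{\mathcal L}=\mathcal L_{NT}-\bar{\mathcal L}_P$. Let $Z(\delta)\ge0$ be the supremum of $\tilde{\mathcal L}(\theta_0,\Pi_0)-\tilde{\mathcal L}(\theta,\Pi)$ over feasible pairs with $d\le\delta$ and rank at most $r$. On this set, $\|\Pi-\Pi_0\|_*\le\sqrt{2rNT}\,\delta$.

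We symmetrize and apply the vector contraction inequality of Maurer (2016). It bounds the Rademacher average of $K$-Lipschitz functions of vectors by $\sqrt2K$ times the Rademacher average of their coordinates, each with its own sign. With $\mathcal R$ an $N\times T$ matrix of independent signs, this gives
$$\mathbb EZ(\delta)\le\frac C{NT}\Big\{\delta\sqrt{pNT}+\sqrt{2rNT}\,\delta\,\mathbb E\|\mathcal R\|\Big\}\le C\delta\sqrt{r/n},$$
since $\mathbb E\|\mathcal R\|\le C\sqrt n$. The constant does not depend on $r$.

If $2^{s-1}\delta<d(\check\theta,\check\Pi)\le2^s\delta$, Assumption 3 forces $Z(2^s\delta)\ge c_04^{s-1}\delta^2$. Markov's inequality and a sum over $s\ge1$ give $P(d(\check\theta,\check\Pi)>\delta)\le C\sqrt{r/n}/\delta$.

**Part (ii).** Take $\bar\lambda_i=\lambda_i^\circ$, $\bar f_t=f_t^\circ$, $Q=8$ and $w=2cn^{-1/2}$. Let $\xi_i$ and $\upsilon_t$ be i.i.d. copies of $\pm\frac1{4Q}\pm\frac1{4(Q+1)}$, with independent fair signs. Then
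$$\mathbb E\,\mathrm e(j\xi_i)=\cos\frac{\pi j}{2Q}\,\cos\frac{\pi j}{2(Q+1)}=0\qquad(j\in\mathcal Q). \tag{B.4}$$
Set $a_i=\xi_i\mathbf 1$ and $b_t=\upsilon_t\mathbf 1$, where $\mathbf 1$ is the vector of ones. Then $\zeta_{it}=\xi_i+\upsilon_t+wr\xi_i\upsilon_t$, so $|\zeta_{it}|\le1/4$ for large $n$.

Mark an independent draw from the prior with tildes. By Lemma B.1(a),
$$\mathbb E_{P_0}L^2=\mathbb E\prod_{i,t}(1+R_{it}),\qquad R_{it}=\sum_{j,l\in\mathcal Q}\mathrm e(j\zeta_{it}+l\tilde\zeta_{it})\int\phi_j\phi_l\,dG .$$
Each $1+R_{it}$ is the integral of a product of two likelihood ratios, so it is nonnegative. Hence $\mathbb E_{P_0}L^2\le\mathbb E\exp(\sum R_{it})$. A Taylor expansion gives
$$\mathrm e(j\zeta_{it}+l\tilde\zeta_{it})=\mathrm e(j\xi_i+l\tilde\xi_i)\,\mathrm e(j\upsilon_t+l\tilde\upsilon_t)\big\{1+2\pi\mathrm iwr(j\xi_i\upsilon_t+l\tilde\xi_i\tilde\upsilon_t)\big\}+O(w^2).$$
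Summing over $i,t,j,l$ yields
$$\sum_{i,t}R_{it}\le C\eta^2\sum_{q=1}^{48}|S_q||S_q'|+C\eta^2w^2n^2 .$$
Here each $S_q$ is the sum over $i$ of $\mathrm e(j\xi_i+l\tilde\xi_i)$ times one of $1,\xi_i,\tilde\xi_i$. Each $S_q'$ is the corresponding sum over $t$.

The summands are independent and bounded by one. They have mean zero by (B.4), because at least one of $\xi_i,\tilde\xi_i$ appears only in the exponential. Hoeffding's inequality therefore gives $\mathbb E\exp(x|S_q|^2/n)\le e^{Cx}$ for small $x\ge0$, and likewise for $S_q'$.

Using $2|S_q||S_q'|\le|S_q|^2+|S_q'|^2$ and Hölder's inequality, we obtain, for small enough $c$,
$$\mathbb E_{P_0}L^2\le\exp(C\eta^2n+C\eta^2w^2n^2)\le2 .$$
Thus $P_0$ and $P_1$ are within total variation distance $1/2$. The test $\mathbb I\{\tilde\theta\ge w/2\}$ has error probabilities summing to at least $1/2$, which proves the claim.

Finally, $\bar\pi_{it}$ is the integer nearest to $\pi_{0,it}$, which gives the property in Remark 1. ∎

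### B.4 Proof of Theorem 2

Let $h$ attain the minimum in (1.1), and set
$$M=\lceil\log n\rceil,\qquad B=\lceil(2n)^{h/r}\rceil,\qquad Q=BM^3,\qquad w=n^{-\gamma}.$$
Then $\eta=C_1wQ^2$ satisfies
$$\eta^2n^{1/(h+1)}=n^{-2(\gamma-\alpha_r)+o(1)}. \tag{B.5}$$
In particular $\eta\to0$, so Lemma B.1 applies.

**Step 1: factors without short relations.** For a prime $q$ and $h\ge2$, there are $q$ integers in $[0,q^h)$ whose $h$-fold sums, with repetition allowed, are distinct up to order (Bose and Chowla, 1962). For $h=1$ this is trivial.

Choose a prime $q\in[n,2n]$ and write $n$ of these integers in base $B$. This gives digit vectors $g_1,\dots,g_n\in\{0,\dots,B-1\}^r$. Two disjoint nonempty index sets of the same size, at most $h$, have different sums of digit vectors. Otherwise the integers would have equal sums, and padding both sides with copies of one integer would contradict their choice. Define
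$$\bar\lambda_i=\lambda_i^\circ+\frac{g_i}{MB},\qquad \bar f_t=f_t^\circ+\frac{g_t}{MB}.$$

Let $K$ be a set of periods with $1\le|K|\le2h+1$, and let $\epsilon_t=\pm1$. For large $n$,
$$\Big\|\sum_{t\in K}\epsilon_t\bar f_t\Big\|_\infty\ge\frac1{MB}. \tag{B.6}$$
Indeed, if $\sum\epsilon_tf_t^\circ\ne0$, the left side is at least $1-(2h+1)/M$. If $\sum\epsilon_tf_t^\circ=0$, adding its coordinates shows that the signs are balanced. Then $\sum\epsilon_tg_t$ is a nonzero integer vector. The same bound holds for the loadings.

**Step 2: the prior.** Let $\sigma=1/(20rM)$. Let all coordinates of the $a_i$ and $b_t$ be independent, each a sum of $M$ independent uniform variables on $[-\sigma,\sigma]$. The $\ell_1$ norms of $a_i$ and $b_t$ are at most $1/20$, so $|\zeta_{it}|\le1/4$.

Moreover, $\bar\pi_{it}\in(MB)^{-2}\mathbb Z$ and $w=o((MB)^{-2})$. So $\bar\pi_{it}$ is the point of this lattice nearest to $\pi_{0,it}$, which gives the property in Remark 1.

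Take $K$ as in Step 1 and frequencies $j_t\in\mathcal Q$. Since $wQ\to0$,
$$\sum_{t\in K}j_tf_t=Q\sum_{t\in K}\operatorname{sgn}(j_t)\bar f_t+O(1).$$
By (B.6), some coordinate $x$ of this vector satisfies $|x|\ge M^2-O(1)\ge1/\sigma$. For every value of $b$, it follows that
$$\Big|\mathbb E_{a_i}\,\mathrm e\Big(a_i'\sum_{t\in K}j_tf_t\Big)\Big|\le\Big|\frac{\sin2\pi\sigma x}{2\pi\sigma x}\Big|^M\le(2\pi)^{-M}\le\frac1n . \tag{B.7}$$
The same holds with units and periods exchanged.

**Step 3: expansion of the likelihood ratio.** By Lemma B.1(a), $L=\sum_HL_H$. The sum is over sets $H\subset[N]\times[T]$, and
$$L_H=\sum_{\mathbf j\in\mathcal Q^H}c(\mathbf j)\prod_{(i,t)\in H}\phi_{j_{it}}(X_{it},V_{it}),\qquad c(\mathbf j)=\mathbb E_{a,b}\,\mathrm e\Big(\sum_{(i,t)\in H}j_{it}\zeta_{it}\Big).$$
Under $P_0$, integrating $L_H$ over any one cell of $H$ gives zero. So the $L_H$ are mutually orthogonal, and those with $|H|>D$ are orthogonal to every statistic of degree at most $D$. By the Cauchy–Schwarz inequality,
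$$\operatorname{Adv}_D^2(P_1,P_0)\le\sum_{1\le|H|\le D}\mathbb E_{P_0}L_H^2 .$$

Call a row or column *light* if it contains between $1$ and $2h+1$ cells of $H$. Let $l(H)$ be the total number of light rows and columns.

Condition on $b$ and use the first form of (B.3). The expectation defining $c(\mathbf j)$ factors over rows, and by (B.7) each light row contributes a factor of modulus at most $1/n$. Conditioning on $a$ and using the second form gives the same bound for light columns. Multiplying the two bounds gives $|c(\mathbf j)|^2\le n^{-l(H)}$. Hence
$$\mathbb E_{P_0}L_H^2\le(4\eta)^{2|H|}n^{-l(H)} .$$

**Step 4: counting.** An ordered list of $s$ distinct cells determines two partitions of $[s]$, by row and by column. There are at most $s^{2s}$ such pairs of partitions. A pair with $v$ blocks in total arises from at most $n^v$ lists.

At most $s/(2h+2)$ blocks of each partition are not light, so $v-l(H)\le s/(h+1)$. Each set is listed $s!$ times. Therefore
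$$\sum_{|H|=s}n^{-l(H)}\le\frac{s^{2s}}{s!}\,n^{s/(h+1)}\le\big(3s\,n^{1/(h+1)}\big)^s .$$
It follows that
$$\operatorname{Adv}_D^2(P_1,P_0)\le\sum_{s=1}^D\big(48\,D\,\eta^2n^{1/(h+1)}\big)^s .$$
By (B.5), the base is at most $n^{-(\gamma-\alpha_r)+o(1)}$, so the sum tends to zero. ∎

### B.5 Proof of Proposition 1

Apply Lemma B.1 with $Q=4r^2$ and $\eta=1/8$, so that $w=r^{-4}/(128C_1)$. Put $Y_{it}=V_{it}$. Draw $f_t$ uniformly from $[0,1]^r$ and $s_i$ uniformly from $\{-1,1\}^r$, all independently, and set $\zeta_{it}=s_i'f_t/(4r)$.

Let $P^{(i)}$ be the law in which, given these draws, cells are independent, with laws $G_{\zeta}$ in the first $i$ rows and $G$ in the rest. As in Section B.2, $P^{(0)}\in\mathcal P_r$ has $\theta_0=0$. The law $P^{(N)}$ is a mixture of laws in $\mathcal P_r$ with $\theta_0=w$ and $\Pi_0=(w\zeta_{it})$.

An estimator with error below $w/2$ with probability $2/3$ distinguishes $P^{(0)}$ from $P^{(N)}$ with advantage $1/3$. It therefore distinguishes $P^{(i-1)}$ from $P^{(i)}$ with advantage $1/(3N)$, on average over a uniform $i$.

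We generate row $i$ from the pairs $(x,y)$ of Assumption 5. Let $\kappa=\mathbb E\,\mathrm e(\epsilon)>1/2$. For each $t$, proceed as follows.

1. Choose $j$ uniformly from $\{Q,Q+1\}$.
2. Take a new pair $(x,y)$, draw $g$ uniformly from $\{0,\dots,r\}^r$, and set $f_t=4r(x+g)/j$. Repeat this step until $f_t\in[0,1]^r$.
3. Draw cell $(i,t)$ from the density $1+4\kappa^{-1}\operatorname{Re}\{\mathrm e(y)\phi_j\}$ with respect to $G$.

Each attempt in step 2 succeeds with probability at least $(r/(r+1))^r>1/3$. The accepted $f_t$ is uniform on $[0,1]^r$ and independent of $j$. The density in step 3 lies in $[0,2]$, so it can be sampled by rejection.

If $y$ is uniform, the cell has law $G$ given $f_t$. If $y=s'x+\epsilon\bmod 1$, put $s_i=s$. Then $j\zeta_{it}=s'(x+g)\equiv s'x\pmod1$, so $\mathbb E[\mathrm e(y)\mid s,f_t,j]=\kappa\,\mathrm e(j\zeta_{it})$. Averaging over $j$ shows that the cell has law $G_{\zeta_{it}}$ given $(s,f_t)$.

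The other rows can be simulated from the $f_t$, using fresh secrets for the rows before $i$. This produces $P^{(i-1)}$ or $P^{(i)}$ in polynomial time, up to a negligible failure probability, and contradicts Assumption 5. ∎

## C Proof of Theorem 3

### C.1 Auxiliary Lemmas

The first lemma is the source of the exponent $r^{-1/2}$. An oscillating function of a rank-$r$ matrix can have numerical rank of order $\omega^r$ at frequency $\omega$. Its dual grid norm grows only as $\omega^{r/(4k^2)}$.

**Lemma C.1.** *If $\Pi\in\Phi^{N\times T}$ has rank at most $r$, then for every real matrix $Z$ and every $\omega\ge0$,*
$$\big|\operatorname{av}_{i,t}Z_{it}\exp(\mathrm i\omega\pi_{it})\big|\le e^{r/k}(4k\omega+2)^{r/(4k^2)}\|Z\|_{(k)} .$$

**Proof.** Choose a basis of the column space of $\Pi$ that has maximal volume among its columns. By Cramer's rule, every column has coefficients in $[-1,1]$ in this basis. So $\pi_{it}=u_i'v_t$ with $u_i\in[-2,2]^r$ and $v_t\in[-1,1]^r$.

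For $I=(i_a)\in[N]^k$ and $K=(t_b)\in[T]^k$, define
$$u_I=\sum_au_{i_a},\quad v_K=\sum_bv_{t_b},\quad Z^\otimes_{IK}=\prod_{a,b}Z_{i_at_b},\quad \Gamma_{IK}=\exp(\mathrm i\omega u_I'v_K).$$
Put $A_{it}=Z_{it}\exp(\mathrm i\omega\pi_{it})$. By Jensen's inequality, there are numbers $c_t$ of modulus one such that
$$|\operatorname{av}A|^k\le\operatorname{av}_t|\operatorname{av}_iA_{it}|^k=\operatorname{av}_I\operatorname{av}_t\,c_t\prod_aA_{i_at}.$$
A second application gives numbers $c_I'$ of modulus one such that, with $c_K=\prod_bc_{t_b}$,
$$|\operatorname{av}A|^{k^2}\le\operatorname{av}_I\Big|\operatorname{av}_t\,c_t\prod_aA_{i_at}\Big|^k=\operatorname{av}_{I,K}\,c_I'c_KZ^\otimes_{IK}\Gamma_{IK}.$$

Let $\|\cdot\|_{S_q}$ denote the Schatten $q$-norm divided by $(NT)^{k/2}$. It is unchanged when rows and columns are multiplied by numbers of modulus one. Hölder's inequality for Schatten norms gives
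$$|\operatorname{av}A|^{k^2}\le\|Z^\otimes\|_{S_4}\|\Gamma\|_{S_{4/3}}. \tag{C.1}$$
Expanding the trace shows that $\|Z^\otimes\|_{S_4}^4=\|Z\|_{(k)}^{4k^2}$.

To bound the second factor, write $\omega u_I=g_I+y_I$ with $g_I\in\mathbb Z^r$ and $y_I\in[0,1)^r$. The vector $g_I$ takes at most $R=(4k\omega+2)^r$ values. So $\Gamma^0=(\exp(\mathrm ig_I'v_K))$ has rank at most $R$. Since $\|\Gamma^0\|_{S_2}=1$, we get $\|\Gamma^0\|_{S_{4/3}}\le R^{1/4}$.

Now $\Gamma_{IK}=\Gamma^0_{IK}\sum_{q\ge0}(\mathrm iy_I'v_K)^q/q!$. Each of the $r^q$ monomials in $(y_I'v_K)^q$ multiplies the rows of $\Gamma^0$ by numbers of modulus at most one, and its columns by numbers of modulus at most $k^q$. Hence
$$\|\Gamma\|_{S_{4/3}}\le\sum_{q\ge0}\frac{(rk)^q}{q!}R^{1/4}=e^{rk}R^{1/4}.$$
Substitute into (C.1) and take the $k^2$-th root. ∎

**Lemma C.2.** *If $Z$ has independent, mean-zero entries in $[-b,b]$, then*
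$$P\big(\|Z\|_{(k)}>3b\,\underline n^{-1/(4k)}\big)\le\exp\big(-\underline n^{3/(2k)}/8\big).$$

**Proof.** Expand $\mathbb E\|Z\|_{(k)}^{4k^2}$. A term vanishes if some row index occurs once in $(i_1,\dots,i_{2k})$ and some column index occurs once in $(t_1,\dots,t_{2k})$, since the corresponding entry then appears exactly once.

In every other term, one of the two tuples has at most $k$ distinct values. Such terms form a fraction at most $2k^{2k}\underline n^{-k}$ of the total. By Jensen's inequality,
$$\mathbb E\|Z\|_{(k)}\le b\,(2k^{2k})^{1/(4k^2)}\underline n^{-1/(4k)}\le2b\,\underline n^{-1/(4k)}.$$

A convex $K$-Lipschitz function of independent variables in $[-b,b]$ exceeds its mean by $x$ with probability at most $\exp\{-x^2/(8b^2K^2)\}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.10). By (A.2), this applies with $K=\underline n^{-1/k}$. Take $x=b\,\underline n^{-1/(4k)}$. ∎

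### C.2 Uniform Deviation Bounds

Normalize $\ell(W;0,0)=0$. For $\theta\in\Theta_J$, let $c_{j,it}(\theta)$ be the coefficients of $z\mapsto\ell(W_{it};\theta,z)$ in the cosine basis $(\tau_j)$ on $\Phi$. Then $|c_{0,it}|\le2$. Integration by parts gives $|c_{j,it}|\le8/(\pi j)$ for $j\ge1$.

The even periodic extension of this function is 1-Lipschitz. Lebesgue's bound for Fourier partial sums of Lipschitz functions gives
$$\sup_{z\in\Phi}\Big|\ell(W_{it};\theta,z)-\sum_{j=0}^Jc_{j,it}(\theta)\tau_j(z)\Big|\le\frac{C\log J}J .$$

For $P\in\mathcal P_r$, let $Z_j^P(\theta)$ be the matrix with entries $(j+1)\{c_{j,it}(\theta)-\mathbb E_Pc_{j,it}(\theta)\}$. These lie in $[-11,11]$. Put
$$U_P=\max_{\theta\in\Theta_J,\ 0\le j\le J}\|Z_j^P(\theta)\|_{(k)}.$$
Lemma C.2 and a union bound give
$$P(U_P>\nu)\le CJ^{p+1}\exp\big(-\underline n^{3/(2k)}/8\big). \tag{C.2}$$
By the definition of the dual norm, for every data set, every $\theta\in\Theta_J$ and every $\mu$,
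$$\big|\mathcal L_{NT}(\theta,\mu)-\bar{\mathcal L}_P(\theta,\mu)\big|\le U_P\operatorname{pen}(\mu)+\frac{C\log J}J . \tag{C.3}$$

For $\Pi\in\Phi^{N\times T}$ of rank at most $r$, let $\mu^\Pi$ consist of point masses at the grid points nearest to the $\pi_{it}$. Rounding changes each $\tau_j(\pi_{it})$ by at most $j/(NT)$. By (A.2), it changes the dual norm by at most $j/\sqrt{NT}\le1$. Lemma C.1, with $\omega=j\pi/4$, then gives
$$\|A_j(\mu^\Pi)\|^*_{(k)}\le C(j+1)^{r/(4k^2)}.$$
Summing over $j$ and using the choice of $J$,
$$\nu\operatorname{pen}(\mu^\Pi)\le C\,\underline n^{-1/(4k)}J^{r/(4k^2)}\le C/J . \tag{C.4}$$

### C.3 Completion of the Proof

**Part (i).** By (C.2), we may work on the event $U_P\le\nu$. Let $\theta^\circ\in\Theta_J$ be nearest to $\theta_0$, and put $\mu^\circ=\mu^{\Pi_0}$. Then
$$\begin{aligned}
\bar{\mathcal L}_P(\hat\theta,\hat\mu)
&\le\mathcal L_{NT}(\hat\theta,\hat\mu)+\nu\operatorname{pen}(\hat\mu)+C(\log J)/J\\
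&\le\mathcal L_{NT}(\theta^\circ,\mu^\circ)+\nu\operatorname{pen}(\mu^\circ)+C(\log J)/J\\
&\le\bar{\mathcal L}_P(\theta^\circ,\mu^\circ)+2\nu\operatorname{pen}(\mu^\circ)+C(\log J)/J\\
&\le\bar{\mathcal L}_P(\theta_0,\Pi_0)+C(\log J)/J .
\end{aligned}$$
The first and third lines use (C.3), and the second uses (3.1). The last uses (C.4) and Assumption 2.

Now apply Assumption 3 to a matrix whose entries are drawn from the $\hat\mu_{it}$, and average over the draw. Jensen's inequality gives
$$c_0\,d^2(\hat\theta,\hat\Pi)\le\bar{\mathcal L}_P(\hat\theta,\hat\mu)-\bar{\mathcal L}_P(\theta_0,\Pi_0)\le C(\log J)/J .$$
Since $J\asymp n^{2\beta_r}$, part (i) follows.

**Part (ii).** Let $D$ be a multiple of $4k^2$ with $(\beta_r-\gamma)D>p+1$, and define
$$S=\sum_{\theta\in\Theta_J}\sum_{j=0}^J\|Z_j^{P_0}(\theta)\|_{(k)}^D .$$
This statistic has degree at most $D$, and $U_{P_0}^D\le S\le Cn^{p+1}U_{P_0}^D$. By (C.2) and $U_{P_0}\le11$,
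$$(\mathbb E_{P_0}S^2)^{1/2}\le Cn^{p+1}\nu^D . \tag{C.5}$$

Let $P$ be a component of $P_1$. Apply (C.3) to both $P$ and $P_0$, and use (C.4) and Assumption 2. For every $\theta\in\Theta$ and every $\Pi\in\Phi^{N\times T}$ of rank at most $r$,
$$\big|\bar{\mathcal L}_P(\theta,\Pi)-\bar{\mathcal L}_{P_0}(\theta,\Pi)\big|\le\frac CJ\Big(\frac{U_{P_0}+U_P}\nu+\log J\Big).$$
Write Assumption 3 for each of the two laws at the true value of the other, and add the inequalities. This gives
$$2c_0n^{-2\gamma}\le\frac CJ\Big(\frac{U_{P_0}+U_P}\nu+\log J\Big).$$
On the event $U_P\le\nu$, it follows that $U_{P_0}\ge n^{\beta_r-\gamma}\nu$ for large $n$. By (C.2), this event has $P$-probability at least $1/2$, uniformly in $P$. Hence
$$\mathbb E_{P_1}S\ge\tfrac12n^{(\beta_r-\gamma)D}\nu^D .$$
Comparison with (C.5) shows that $\operatorname{Adv}_D(P_1,P_0)\to\infty$. ∎
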